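# The Exact Polynomial Degree of Global Min-Max Computation for α-Hölder Games on Simplices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zero-sum games whose payoff is only α-Hölder can be solved globally by nesting two optimistic searches, as Delage, Buffet and Dibangoye did for strategies in simplices. Their complexity bound is exponential in the number $n$ of actions. We ask how the cost really depends on $n$. For $\alpha<1$, a sup-norm Hölder constant $C$ and any accuracy $\epsilon$, we prove that $\Theta(n^K)$ payoff evaluations are necessary and sufficient, where $K=\lceil(2C/\epsilon)^{1/\alpha}\rceil-1$. Nested search needs $\Omega(n^{2K})$ evaluations when it divides the error evenly between its two levels, and $\Omega(n^{2K-1})$ under any fixed division. Our upper bound uses a fixed set of sparse strategy profiles, while the lower bound holds for adaptive randomized algorithms. We also obtain nearly matching bounds for several rounds of play, unequal dimensions and dependent feasible sets.

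## 1 INTRODUCTION

Min-max problems with neither convexity nor differentiability arise when a player seeks a security level in a game with a nonlinear payoff. Gradient methods give no global guarantee there, so one has to search the strategy spaces. These spaces are often simplices of mixed strategies, whose dimension grows with the number of pure actions.

Formally, let $S_n$ be the unit simplex of $\mathbb R^n$. Given access to the values of an α-Hölder function $f$, we want to approximate

$$v=\min_{x\in S_n}\max_{y\in S_p}f(x,y)$$

and find a strategy that secures it up to $\epsilon$.

Delage et al. [5] solve this problem with BiDOO, which nests two copies of Munos' Deterministic Optimistic Optimization (DOO) [10] and subdivides the simplices with hypercubes. They prove a bound exponential in $n+p$, and study experimentally how to divide $\epsilon$ between the two copies. Maheshwari et al. [9] later used optimistic search for convex–nonconcave payoffs. Exponential query lower bounds are known for local min-max solutions at inverse-polynomial accuracy [3], which is a different problem.

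At fixed accuracy, however, simplices have nets of polynomial size [12]. Sparse grids underlie approximation schemes for optimization over the simplex [4] and for equilibrium computation [2, 6]. Taking one net per player solves our problem with $n^{O((C/\epsilon)^{1/\alpha})}$ evaluations when $p=n$. This raises the question studied here:

*What is the degree of this polynomial, and must the costs of the two searches multiply?*

The classical worst-case theory of global optimization [11, 13] and its recent developments [1, 8] do not, to our knowledge, answer it. In particular, results that lose a constant factor in the error cannot, because such a factor changes the degree. Set

$$\rho=(2C/\epsilon)^{1/\alpha},\qquad K=\lceil\rho\rceil-1. \tag{1}$$

We show that the degree is exactly $K$ (Theorem 4.3). Up to a constant factor, the whole game thus costs as much as *one* worst-case inner maximization to accuracy $\epsilon/2$.

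Two ideas give the upper bound. First, the division of $\epsilon$ should depend on the strategy profile. Second, the minimizer of the usual lower envelope should be soft-thresholded before it is played.

Section 2 sets up the model and Section 3 establishes the geometric facts. Section 4 gives the algorithms and lower bounds, and Section 5 compares them with nested and uniform search.

## 2 BACKGROUND

*Note:* $\|\cdot\|$ is the sup norm, including on products of simplices, and $t_+=\max(t,0)$. An $r$-net of a set is a subset within distance $r$ of each of its points. Constants in $O$, $\Omega$ and $\Theta$ may depend on all parameters except $n$ and $p$.

### 2.1 Games and solution concepts

**Definition 2.1 (Hölder game).** A payoff $f:S_n\times S_p\to\mathbb R$ is $(\alpha,C)$-Hölder if $|f(z)-f(z')|\le C\|z-z'\|^\alpha$ for all $z,z'$. We write $g(x)=\max_y f(x,y)$ and $v=\min_x g(x)$.

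As in [5], we take $0<\alpha<1$. Section 4.3 also covers $\alpha=1$.

**Example 2.2.** The difference $u$ of two profiles satisfies $\|u\|_2^2\le\|u\|_1\|u\|\le4\|u\|$. Every payoff that is $\lambda$-Lipschitz for the Euclidean norm is therefore $(1/2,2\lambda)$-Hölder, in all dimensions. This includes $x^\top My$ with $M$ of bounded spectral norm, plus any Euclidean-Lipschitz penalty.

**Definition 2.3 (ε-solution).** An $\epsilon$-solution is a pair $(\hat x,\ell)$ such that

$$\ell\le v\le g(\hat x)\le\ell+\epsilon .$$

For $p=n$, let $Q(n)$ be the least worst-case number of evaluations with which a deterministic algorithm finds an $\epsilon$-solution of every $(\alpha,C)$-Hölder game. Let $R(n)$ be the same quantity for randomized algorithms that only have to achieve $\ell\le v\le\ell+\epsilon$, with probability at least $2/3$.

Algorithms know $\alpha$ and $C$, and may be adaptive. Only evaluations of $f$ are counted. Clearly $R(n)\le Q(n)$.

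### 2.2 Nested optimistic search

**Definition 2.4 (Nested scheme).** A nested scheme with division $\epsilon_1+\epsilon_2=\epsilon$ visits points $x^{(1)},x^{(2)},\dots$ under two rules.

1. At $x^{(i)}$, it evaluates $f(x^{(i)},\cdot)$ at least until these evaluations confine $g(x^{(i)})$ to an interval of length $\epsilon_2$, or prove $x^{(i)}$ strictly worse than an earlier point. Let $g_i$ be the largest value found.
2. It may stop only when $\min_x\max_i\,(g_i-C\|x-x^{(i)}\|^\alpha)\ge\min_i g_i-\epsilon_1$.

BiDOO, with its pruning rule [5, Remark 4.2], is such a scheme.

## 3 SPARSE DESIGNS FOR SIMPLEX SPACES

To cover several rounds later, we let each player choose $m\ge1$ points of $S_n$, called blocks. Thus $x,y\in S_n^m$ have $mn$ coordinates each, and the basic case is $m=1$. We put

$$K_m=\lceil m\rho\rceil-1,\qquad \theta=\frac2\rho,\qquad \kappa=(2-2^\alpha)^{1/\alpha}\in(0,1),\qquad \eta=\frac{\kappa}{3\rho}.$$

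### 3.1 Sharing a sparsity budget

Let $N_x(\tau)=\#\{i:x_i>\tau\}$. Each player may have about $m\rho$ coordinates above $\theta/2$. If $\theta$ can be divided unevenly between them, the two players *together* have fewer than $m\rho$ large coordinates.

**Lemma 3.1.** *For all $x,y\in S_n^m$, there are $\tau,\sigma\ge0$ with $\tau+\sigma=\theta$ and $N_x(\tau)+N_y(\sigma)\le K_m$.*

*Proof.* Let $h(\tau)=N_x(\tau)+N_y(\theta-\tau)$. Then

$$\int_0^\theta h(\tau)\,d\tau=\sum_i\min(x_i,\theta)+\sum_i\min(y_i,\theta)\le2m\le\theta(K_m+1).$$

Suppose that $h\ge K_m+1$ on all of $[0,\theta]$. Both inequalities are then equalities. Hence $h=K_m+1$ almost everywhere, and $\tau^*=\max_i x_i$ lies in $(0,\theta]$.

For all small $s>0$, we have $N_x(\tau^*-s)\ge N_x(\tau^*)+1$. We also have $N_y(\theta-\tau^*+s)=N_y(\theta-\tau^*)$, since $N_y$ is a right-continuous step function. So $h\ge K_m+2$ on an interval, a contradiction. □

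### 3.2 The design and the shrinking map

In this subsection we assume $n\ge1/\eta$. If $u\in\mathbb R_+^n$ has sum at most 1, its *completion* $\bar u\in S_n$ is obtained by spreading the missing mass evenly over the $n$ coordinates. Thus $u_i\le\bar u_i\le u_i+\eta$. Vectors with several blocks are completed block by block.

**Definition 3.2.** The *design* $D\subset S_n^m\times S_n^m$ consists of the completions of all vectors $u\in\{0,\eta,2\eta,\dots\}^{2mn}$ whose block sums are at most 1 and which have at most $K_m$ nonzero coordinates in total.

The *shrinking map* $\Phi$ sends $x$ to the completion of $\big((x_i-t)_+\big)_i$, where $t=\theta-2\eta$.

Apart from the completion, $\Phi$ is the soft-thresholding operator of statistics [7].

**Lemma 3.3.** *If $K_m=0$, then $|D|=1$. Otherwise $|D|\le\big(180\,mn/(\kappa K_m)\big)^{K_m}$.*

*Proof.* Let $M=\lfloor2m/\eta\rfloor$. There are $\binom Mk$ sequences of $k$ positive integers with sum at most $M$, so

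$$|D|\le\sum_{k\le K_m}\binom{2mn}{k}\binom Mk .$$

Suppose $K_m\ge1$. Since $K_m\le\min(2mn,M)$, this sum is at most $(2emn/K_m)^{K_m}(eM/K_m)^{K_m}$. Finally, $m\rho\le2K_m$ gives $M\le12K_m/\kappa$, and $24e^2<180$. □

For large $n$ and $\rho>1$, the basic design ($m=1$) is too small to be a $(1/\rho)$-net. The following property replaces the net property.

**Theorem 3.4 (Exchange property).** *For all $x,y\in S_n^m$, there is $q\in D$ such that*

$$C\,\|q-(x,\Phi y)\|^\alpha+C\,\|q-(\Phi x,y)\|^\alpha\le\epsilon .$$

*Proof.* Take $\tau,\sigma$ from Lemma 3.1. Let $s=\max(\tau,\eta)\le\theta$, and define

$$u_i=\eta\,\lceil(x_i-s)_+/\eta\rceil .$$

If $u_i\neq0$, then $x_i>s\ge\tau$ and $u_i\le x_i-s+\eta\le x_i$. So $u$ has at most $N_x(\tau)$ nonzero coordinates, and its block sums are at most 1. Moreover,

$$(x_i-s)_+\le\bar u_i\le\min\{x_i+\eta,\ (x_i-s)_++2\eta\},$$

$$(x_i-t)_+\le(\Phi x)_i\le(x_i-t)_++\eta .$$

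The first line gives $\|\bar u-x\|\le s$. The two lines together give

$$\bar u_i-(\Phi x)_i\le(t-s)_++2\eta=\max(\theta-s,2\eta),$$

$$(\Phi x)_i-\bar u_i\le(s-t)_++\eta\le3\eta .$$

Write $\tau'=\max(\tau,3\eta)$ and $\sigma'=\max(\sigma,3\eta)$. Since $\theta-s\le\sigma$, we have shown that

$$\|\bar u-x\|\le\tau',\qquad\|\bar u-\Phi x\|\le\sigma'.$$

Apply the same construction to $y$, with $\tau$ and $\sigma$ exchanged. It yields a vector $w$ with at most $N_y(\sigma)$ nonzero coordinates such that

$$\|\bar w-y\|\le\sigma',\qquad\|\bar w-\Phi y\|\le\tau'.$$

By Lemma 3.1, $q=(\bar u,\bar w)$ belongs to $D$. It is within $\tau'$ of $(x,\Phi y)$ and within $\sigma'$ of $(\Phi x,y)$.

It remains to check that $\tau'^\alpha+\sigma'^\alpha\le2\rho^{-\alpha}=\epsilon/C$. If $\tau,\sigma\ge3\eta$, then $\tau'+\sigma'=2/\rho$, and concavity gives the bound. Otherwise, one of $\tau',\sigma'$ equals $\kappa/\rho$ and the other is at most $2/\rho$. The bound then follows from $\kappa^\alpha+2^\alpha=2$. □

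### 3.3 Hiding a point in a simplex

**Lemma 3.5.** *Let $a$ be a random point of $S_n$ whose support is a uniformly random $k$-subset and whose nonzero coordinates are at least $h$. For every $q\in S_n$ and $0<r<h$,*

$$\Pr(\|q-a\|\le r)\le\big((h-r)n\big)^{-k}.$$

*In particular, for fixed $r>0$, every $r$-net of $S_n$ has $\Omega(n^{\lceil1/r\rceil-1})$ points.*

*Proof.* The event forces the support of $a$ into $\{i:q_i\ge h-r\}$, a set of size $j\le1/(h-r)$. This has probability $\binom jk/\binom nk\le(j/n)^k$.

For nets, take $k=\lceil1/r\rceil-1$ and $h=1/k$, and use a union bound. The case $k=0$ is trivial. □

## 4 MIN-MAX α-HÖLDER OPTIMIZATION

Evaluating $f$ on $D$ determines the lower envelope

$$L(z)=\max_{q\in D}\big(f(q)-C\|z-q\|^\alpha\big)\le f(z).$$

For given $x,y$, take $q$ from Theorem 3.4. Then

$$f(\Phi x,y)\le f(q)+C\|q-(\Phi x,y)\|^\alpha\le f(q)-C\|q-(x,\Phi y)\|^\alpha+\epsilon,$$

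and therefore

$$f(\Phi x,y)\le L(x,\Phi y)+\epsilon\qquad\text{for all }x,y. \tag{2}$$

This suggests the following algorithm for $m=1$.

> **Algorithm 1: Evaluate and shrink**
> 1. Evaluate $f$ at every point of $D$.
> 2. Compute $\ell=\min_x\max_yL(x,y)$ and a minimizer $x^\circ$.
> 3. Return $(\Phi x^\circ,\ell)$.

**Theorem 4.1.** *For $p=n\ge3\rho/\kappa$, Algorithm 1 returns an $\epsilon$-solution.*

*Proof.* Since $L\le f$, we have $\ell\le v$. By (2), every $y$ satisfies $f(\Phi x^\circ,y)\le L(x^\circ,\Phi y)+\epsilon\le\ell+\epsilon$. □

### 4.1 Complexity analysis

The lower bound uses the classical device of hiding a bump from an algorithm that observes only zeros [11, 13]. Our hard payoffs depend on one player only, so their value does not depend on the order of play.

**Lemma 4.2.** *Let $0<\alpha\le1$. Let $k_1\le n$ and $k_2\le p$ be positive integers, and let $0<r_i<1/k_i$ satisfy $C_1r_1^\alpha+C_2r_2^\alpha\ge\epsilon$. Consider payoffs on $S_n^m\times S_p^m$ that are $(\alpha,C_1)$-Hölder functions of $x$ alone or $(\alpha,C_2)$-Hölder functions of $y$ alone. Locating their value in an interval of length $\epsilon$, with probability at least $2/3$, requires at least*

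$$\tfrac13\min\Big\{\big((1/k_1-r_1)n\big)^{mk_1},\ \big((1/k_2-r_2)p\big)^{mk_2}\Big\}$$

*evaluations.*

*Proof.* By continuity of the bound, we may assume $C_1r_1^\alpha+C_2r_2^\alpha>\epsilon$. Let $B$ denote the minimum above.

Draw each block of $a\in S_n^m$ independently, putting mass $1/k_1$ on each element of a random $k_1$-subset. Draw $b\in S_p^m$ likewise with $k_2$. Choose with equal probability between

$$f^-=-C_1\big(r_1^\alpha-\|x-a\|^\alpha\big)_+\quad\text{and}\quad f^+=C_2\big(r_2^\alpha-\|y-b\|^\alpha\big)_+ .$$

Both are admissible because $\|\cdot\|^\alpha$ satisfies the triangle inequality. Their values, $-C_1r_1^\alpha$ and $C_2r_2^\alpha$, are more than $\epsilon$ apart.

Fix the random seed of an algorithm using at most $N$ evaluations, and run it on the zero payoff. Its interval misses one of these two values. By Lemma 3.5, the corresponding random payoff vanishes at all queried points with probability at least $1-N/B$, in which case the run is unchanged.

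The average failure probability is thus at least $(1-N/B)/2$. For this to be at most $1/3$, we need $N\ge B/3$. □

**Theorem 4.3 (Exact degree).** *For all fixed $0<\alpha<1$ and $C,\epsilon>0$, with $K$ as in (1),*

$$Q(n)=\Theta(n^K)\qquad\text{and}\qquad R(n)=\Theta(n^K).$$

*More precisely, for $n\ge3\rho/\kappa$ and every integer $1\le k<\rho$,*

$$\frac13\Big(\Big(\frac1k-\frac1\rho\Big)n\Big)^k\le R(n)\le Q(n)\le\Big(\frac{180\,n}{\kappa K}\Big)^K. \tag{3}$$

*If $\alpha$ is fixed while $\rho\to\infty$ and $n/\rho\to\infty$, then $\log Q$ and $\log R$ both equal $(1+o(1))\,\rho\log(n/\rho)$.*

*Proof.* The upper bound in (3) follows from Theorem 4.1 and Lemma 3.3. The lower bound is Lemma 4.2 with $m=1$, $C_i=C$, $k_i=k$ and $r_i=1/\rho$. Taking $k=K$ proves the first claim. If $K=0$, one evaluation is necessary, and it is sufficient for large $n$.

For the last claim, fix $\xi\in(0,1)$ and take $k=\lfloor(1-\xi)\rho\rfloor$. The lower bound is then at least $\frac13(\xi n/\rho)^k$. Take logarithms in (3), pass to the limit, and let $\xi\to0$. □

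Giving up the value and asking only for a strategy saves at most a bounded amount in the degree.

**Proposition 4.4.** *Let $\rho>2^{1/\alpha}$ and $k=\lceil\rho-2^{1/\alpha}\rceil$. Finding $\hat x$ with $g(\hat x)\le v+\epsilon$, with probability at least $2/3$, requires $\Omega(n^k)$ evaluations.*

*Proof.* Let $h=1/(k-1+2^{1/\alpha})>1/\rho$, and fix $r\in(1/\rho,h)$. Let $a,b$ be independent random permutations of the vector with one entry $2^{1/\alpha}h$, with $k-1$ entries $h$, and with zeros elsewhere. The payoff

$$f(x,y)=C\min\big\{(r^\alpha-\|y-b\|^\alpha)_+,\ \|x-a\|^\alpha-r^\alpha\big\}$$

is $(\alpha,C)$-Hölder. It vanishes when $\|x-a\|\ge r$ and $\|y-b\|\ge r$, and it satisfies

$$g(x)-v=C\min\{2r^\alpha,\ \|x-a\|^\alpha\}.$$

Fix the seed, and let $\hat x$ be the output on the zero payoff after at most $N$ evaluations. By Lemma 3.5, the run on $f$ is the same except with probability $O(Nn^{-k})$.

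The event $\|\hat x-a\|<2^{1/\alpha}r$ requires $\hat x$ to exceed $2^{1/\alpha}(h-r)$ at the largest coordinate of $a$. This has probability $O(1/n)$. Outside these two events the error is $2Cr^\alpha>\epsilon$, so $N=\Omega(n^k)$. □

### 4.2 Games with several rounds

Let $f$ be $(\alpha,C)$-Hölder on $S_n^m\times S_n^m$. A *protocol* is either of the following:

- an ordering of the $2m$ moves, where $\mathrm{val}(f)$ is the corresponding iterated minimum and maximum;
- simultaneous randomized play, where $\mathrm{val}(f)=\min_\mu\max_y\int f(x,y)\,d\mu(x)$ over probability measures $\mu$ on $S_n^m$.

**Theorem 4.5.** *For $n\ge3\rho/\kappa$, the $O(n^{\lceil m\rho\rceil-1})$ evaluations on $D$ give*

$$\mathrm{val}(L)\le\mathrm{val}(f)\le\mathrm{val}(L)+\epsilon$$

*for all protocols at once. For any one protocol, locating the value in an interval of length $\epsilon$ requires $\Omega(n^{m(\lceil\rho\rceil-1)})$ evaluations, even with randomization.*

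*Proof.* The operator $\mathrm{val}$ is monotone and commutes with adding constants. The map $\Phi$ is continuous and acts block by block. Applying it to a player's moves amounts to restricting them to $\Phi(S_n)$, which cannot help that player. Hence (2) gives

$$\mathrm{val}(L)\le\mathrm{val}(f)\le\mathrm{val}\big(f(\Phi\cdot,\cdot)\big)\le\mathrm{val}\big(L(\cdot,\Phi\cdot)\big)+\epsilon\le\mathrm{val}(L)+\epsilon .$$

The lower bound is Lemma 4.2 with $C_i=C$, $k_i=K$ and $r_i=1/\rho$. It is trivial if $K=0$. □

The two degrees differ by at most $m-1$, and they coincide when the fractional part of $\rho$ lies in $(0,1/m]$. For $m=1$, the max-min value and the randomized value therefore also have degree exactly $K$.

### 4.3 Unequal dimensions and dependent feasible sets

We return to one move per player and allow $0<\alpha\le1$ and $p=\Theta(n^\beta)$, for a fixed $\beta>0$. The second player may be restricted to known nonempty compact sets $F(x)\subseteq S_p$, so that $g(x)=\max_{y\in F(x)}f(x,y)$.

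We assume only that $g$ is $(\alpha,C_1)$-Hölder and that each $f(x,\cdot)$ is $(\alpha,C_2)$-Hölder. This covers the setting of [5, Section 4.2], where $f$ is $(\alpha,C)$-Hölder and $F$ is $\lambda$-Lipschitz for the Hausdorff distance. Indeed, each point of $F(x)$ is within $\lambda\|x-x'\|$ of $F(x')$, so one can take $C_1=C\max(1,\lambda)^\alpha$ and $C_2=C$.

Define

$$d=\Big(\frac{C_1+C_2\beta^\alpha}{\epsilon}\Big)^{1/\alpha},$$

and let $d_0$ be the largest number of the form $k+\beta l$, with integers $k,l\ge0$, that does not exceed $d$.

A *$\tau$-cell* is a nonempty intersection of the simplex with a hypercube $\prod_i[j_i\tau,(j_i+1)\tau)$, where the $j_i\ge0$ are integers. Its diameter is at most $\tau$. Its *rank* is the number of nonzero $j_i$. The cell of $x$ has rank $\mathrm{rk}_\tau(x)=\#\{i:x_i\ge\tau\}$, and $S_n$ has at most $(n/\tau)^k$ cells of rank $k$.

**Lemma 4.6.** *There are $\epsilon'<\epsilon$ and positive numbers $\tau_1<\dots<\tau_{J-1}$ and $\sigma_1,\dots,\sigma_{J-1}$, all independent of $n$ and $p$, such that:*

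1. *$C_1\tau_j^\alpha+C_2\sigma_j^\alpha\le\epsilon'$ for every $j$;*
2. *for every $(x,y)$, some $j$ satisfies $\mathrm{rk}_{\tau_j}(x)+\beta\,\mathrm{rk}_{\sigma_j}(y)\le d_0$.*

*Proof.* Bounded intervals contain finitely many numbers $k+\beta l$. We can thus choose $d'>d$ and $J\ge2$ so that none lies in $(d,\,d'J/(J-1)]$. Put

$$\epsilon'=\frac{C_1+C_2\beta^\alpha}{d'^{\,\alpha}},\qquad w=\frac{C_1}{C_1+C_2\beta^\alpha},\qquad \tau_j=\frac{j}{Jwd'},\qquad \sigma_j=\frac{\beta(J-j)}{J(1-w)d'} .$$

By concavity,

$$C_1\tau_j^\alpha+C_2\sigma_j^\alpha=\epsilon'\Big[w\Big(\frac{j}{Jw}\Big)^\alpha+(1-w)\Big(\frac{J-j}{J(1-w)}\Big)^\alpha\Big]\le\epsilon'.$$

A coordinate $x_i$ reaches $\tau_j$ for at most $x_iJwd'$ indices $j$. A coordinate $y_i$ reaches $\sigma_j$ for at most $y_iJ(1-w)d'/\beta$ indices. Hence

$$\sum_{j=1}^{J-1}\big(\mathrm{rk}_{\tau_j}(x)+\beta\,\mathrm{rk}_{\sigma_j}(y)\big)\le Jd'.$$

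Some term is at most $d'J/(J-1)$, and therefore at most $d_0$. □

The next algorithm refines the pruning idea of [5]. It tries every division of the error, starting with the one whose inner search has the lowest degree.

> **Algorithm 2: Test($c$)**
> 1. Set $X\leftarrow S_n$.
> 2. If $X=\emptyset$, return "$v\ge c$". Otherwise pick $x\in X$.
> 3. For $j=1,\dots,J-1$, and for each $\sigma_j$-cell of rank at most $(d_0-\mathrm{rk}_{\tau_j}(x))/\beta$ that meets $F(x)$:
>    - evaluate $f(x,y)$ at one feasible point $y$ of the cell;
>    - if $f(x,y)\ge c+C_1\tau_j^\alpha$, remove the $\tau_j$-cell of $x$ from $X$ and go to line 2.
> 4. Return $x$.

**Theorem 4.7.** *An $\epsilon$-solution can be found with $O(n^{d_0})$, hence $O(n^d)$, evaluations. Every randomized algorithm needs $\Omega(n^{d-\max(1,\beta)})$ evaluations, already when $F\equiv S_p$.*

*Proof.* *Correctness of the test.* Every point $x'$ of a removed cell satisfies $g(x')\ge g(x)-C_1\tau_j^\alpha\ge c$. The answer on line 2 is therefore correct.

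Suppose that line 4 returns $x$, and let $y\in F(x)$. For the index $j$ given by Lemma 4.6, the $\sigma_j$-cell of $y$ was sampled at some $y'$. So

$$f(x,y)\le f(x,y')+C_2\sigma_j^\alpha<c+\epsilon',$$

which gives $g(x)\le c+\epsilon'$.

*Cost of the test.* Stage $j$ of line 3 uses $O(n^{d_0-\mathrm{rk}_{\tau_j}(x)})$ evaluations, and this exponent is nondecreasing in $j$. A pass through line 3 that removes a cell of rank $k$ thus costs $O(n^{d_0-k})$ in total. Charge this cost to the removed cell.

Each cell is removed at most once. For each $j$ and each $k\le d_0$, there are $O(n^k)$ cells of rank $k$. The charges therefore sum to $O(n^{d_0})$. The last pass also costs $O(n^{d_0})$.

*From the test to a solution.* Evaluate one feasible pair $(x_0,y_0)$ and put $c_0=f(x_0,y_0)-C_1$. Simplices have diameter at most 1, so $c_0\le v\le c_0+C_1+C_2$.

Let $\delta=\epsilon-\epsilon'$. Run the test at $c=c_0+\delta,\ c_0+2\delta,\dots$ until it returns a point $x$. This takes $O(1)$ tests, and $(x,c-\delta)$ is an $\epsilon$-solution.

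*Lower bound.* We may assume $d>\max(1,\beta)$. Apply Lemma 4.2 with $m=1$ and

$$r_1=1/d,\qquad r_2=\beta/d,\qquad k_1=\lceil d\rceil-1,\qquad k_2=\lceil d/\beta\rceil-1 .$$

It gives $\Omega(\min\{n^{k_1},n^{\beta k_2}\})$, where $k_1\ge d-1$ and $\beta k_2\ge d-\beta$. □

*Remark 4.8 (Lipschitz games).* For $\beta=1$ and $C_1=C_2=C$, we have $d_0=\lfloor\rho\rfloor$ and $k_1=k_2=K$. The exact order $\Theta(n^K)$ thus extends to $\alpha=1$ whenever $\rho$ is not an integer.

## 5 COMPARISON WITH THE STATE OF THE ART

We compare the methods by proving lower bounds for the earlier ones, with $p=n$.

**Proposition 5.1.** *On the zero payoff, a nested scheme with a fixed division uses $\Omega(n^{\lceil2\rho\rceil-2})$ evaluations, hence $\Omega(n^{2K-1})$. With the even division it uses $\Omega(n^{2K})$. Any set of evaluations that determines this payoff uniformly within $\epsilon/2$ also has $\Omega(n^{2K})$ points.*

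*Proof.* Let $\rho_i=(C/\epsilon_i)^{1/\alpha}$. No point is strictly worse than another, so no inner search is pruned. Rule 1 of Definition 2.4 forces each inner search to query a $(1/\rho_2)$-net. Rule 2 forces the outer points to form a $(1/\rho_1)$-net.

By Lemma 3.5, the scheme uses $\Omega(n^{\lceil\rho_1\rceil+\lceil\rho_2\rceil-2})$ evaluations. Convexity gives $\rho_1+\rho_2\ge2\rho>2K$, and the even division has $\rho_1=\rho_2=\rho$.

For the last claim, let $P$ be the queried set. Both functions $\pm C\operatorname{dist}(\cdot,P)^\alpha$ fit the data, so $P$ must be a $(1/\rho)$-net of $S_n\times S_n$. Apply Lemma 3.5 to two independent points, with $k=K$ and $h=1/K$. □

For example, take $\alpha=1/2$, $C=1$ and $\epsilon=1/2$. The optimal cost is $\Theta(n^{15})$, whereas nested search costs $\Omega(n^{30})$ under every fixed division of the error.

## 6 DISCUSSION

Delage et al. analyze BiDOO on a constant payoff, viewed as its worst case. Theorem 4.3 and the proof of Lemma 4.2 show that, on large simplices, certifying this payoff is as hard as solving any game in the class, up to a constant factor. Their question about dividing $\epsilon$ also receives an answer. No fixed division is optimal once $K\ge2$, whereas a division that depends on the profile is.

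The results have three limitations. First, they count evaluations, and we do not bound the auxiliary computation by the same power of $n$. Second, they concern $\rho=o(n)$. Dense matrix games and Shannon-entropy penalties have Hölder constants that grow with $n$, and may fall outside this range. Third, Theorems 4.5 and 4.7 leave additive gaps in the degree of at most $m-1$ and $\max(1,\beta)$ respectively, although these gaps do not grow as $\epsilon\to0$.

Closing the gaps remains open. So does finding the exact degree for other norms, or for players with different numbers of moves.

## 7 CONCLUSION

An α-Hölder zero-sum game on two simplices with $n$ actions can be solved to accuracy $\epsilon$ with $O\big(n^{\lceil(2C/\epsilon)^{1/\alpha}\rceil-1}\big)$ evaluations chosen in advance. Neither adaptivity nor randomization improves this order, whose degree is half of what evenly divided nested search requires.
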